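\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{assumption}{\bf Assumption}
\newtheorem{definition}{\bf Definition}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}

\newcommand{\prob}[1]{\mathrm{Prob}\left[#1\right]}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\tr}[1]{\mathrm{tr}\left(#1\right)}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\pk}{\succeq_{\mathrm{p}}}
\newcommand{\Qw}{\mathcal{Q}_{\mathrm{w}}}

\title{Linear stochastic predictive control with an interpolating initial state: an elementary closed-loop analysis for central convex unimodal disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main result of K\"ohler and Zeilinger on stochastic model predictive control (SMPC) with an interpolating initial state.
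The result concerns linear systems with i.i.d.\ central convex unimodal disturbances.
It states that the closed-loop error is at least as likely as the initially predicted error to lie in any convex symmetric set.
Hence, given initial feasibility, an admissible invariant terminal set, and a tightening by convex symmetric probabilistic reachable sets, the chance constraints hold in closed loop.
The original proof imports three theorems on multivariate unimodality, whose standard proofs rest on the Brunn--Minkowski inequality.
We use neither these theorems nor that inequality.
Our proof is a forward induction in which the disturbance is integrated out one scalar coordinate at a time, so that only lengths of intervals have to be considered.
\end{abstract}

\section{Introduction}
Stochastic model predictive control (SMPC) aims to keep the probability of constraint violation below a prescribed level~\cite{kouvaritakis}.
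This probability is usually computed from a linear prediction of the error between the true state and a nominal state.
If the controller re-initializes the nominal state using measurements, then the true error evolves nonlinearly, and it has to be proved that the computed probabilities remain valid.
This paper shows that, for the scheme of K\"ohler and Zeilinger~\cite{kz} and under their assumptions, basic measure theory and the definition of convexity are enough for such a proof.

\subsubsection*{Related work}
Switching the nominal initial state between the measurement and the last prediction was proposed in~\cite{farina}.
Closed-loop guarantees for such a switch were obtained in~\cite[Thm.~3]{hz}, for central convex unimodal disturbances and convex symmetric sets.
In~\cite[Prop.~3--4]{kz}, they were extended to an online interpolation between the two states, compare also the independent work~\cite{sa22}.
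The later variance-based analysis in~\cite[Lemma~1]{sa23} addresses only Gaussian disturbances and slabs.
Indirect feedback~\cite{hwz} avoids the question by never resetting the nominal state.

The proofs in~\cite{hz,kz} compare predictions made at successive times.
They quote three facts~\cite{dj}: central convex unimodality is preserved by linear maps, it is preserved by convolution, and it implies that the probability of a convex symmetric set does not increase as the set is shifted away from the origin.
This theory goes back to Anderson~\cite{anderson} and Sherman~\cite{sherman} and builds on the Brunn--Minkowski inequality.

We work instead with the \textit{peakedness order} of Birnbaum~\cite{birnbaum} and Sherman~\cite{sherman}.
Kanter~\cite{kanter} showed that this order is preserved by products and convolutions with symmetric unimodal measures.
The usual proof of Kanter's theorem invokes the Pr\'ekopa--Leindler inequality~\cite[Thm.~3.6]{pp}, a functional form of Brunn--Minkowski.
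Quoting it would therefore only move the difficulty.

\subsubsection*{Contribution}
We prove the main technical result of~\cite{kz} and the resulting chance constraint satisfaction, i.e., \cite[Prop.~3--4]{kz}, under the original assumptions.
There are two simplifications.
First, we propagate the claim forward in time for all convex symmetric sets at once.
Each step then involves a single disturbance, and the interpolation reduces to an inclusion of events.
Second, the same device is applied to the coordinates of that disturbance.
Each step then involves a single real variable, for which the definition of convexity replaces the Brunn--Minkowski inequality.
No theorem on unimodality, log-concavity, or volumes of convex sets is used.
For completeness, we also include the standard arguments for recursive feasibility and performance~\cite{hwz,kz}, for which no novelty is claimed.

\subsubsection*{Outline}
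Section~\ref{sec:problem} describes the control scheme and proves two lemmas on peakedness.
Section~\ref{sec:theory} derives the closed-loop properties.
Section~\ref{sec:discussion} compares the proof with earlier ones, and Section~\ref{sec:conclusion} concludes.
The complete proof of the main result consists of Lemmas~\ref{lemma:scalar}--\ref{lemma:noise} and Proposition~\ref{prop:error}.

\subsubsection*{Notation}
We write $\mathbb{I}_{[a,b]}$ for the integers in $[a,b]$, $\mathbb{I}_{\geq0}$ for the non-negative integers, and $\oplus$, $\ominus$ for the Minkowski sum and the Pontryagin difference.
Sets and measures are Borel, and $\mathcal{S}$ is symmetric if $\mathcal{S}=-\mathcal{S}$.
Lebesgue measure on $\mathbb{R}^d$ is $\vol_d$.
The product of two measures is $\mu\otimes\nu$, and their convolution is $(\mu*\nu)(\mathcal{S})=(\mu\otimes\nu)(\{(x,w)\,|\,x+w\in\mathcal{S}\})$.

\section{Problem setup and SMPC formulation}
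\label{sec:problem}
This section recalls the setting and the controller of~\cite{kz} and then develops the one tool needed for their analysis.

\subsection{Setup}
The plant is
\begin{align}
\label{eq:system}
x(k+1)=Ax(k)+Bu(k)+w(k),\quad x(0)=x_0,
\end{align}
where $x(k)\in\mathbb{R}^n$ and $u(k)\in\mathbb{R}^m$.
The $w(k)$ are independent with a common distribution $\Qw$, which has mean zero and variance $\Sigma_{\mathrm{w}}\succ0$.
A gain $K$ is fixed such that $A_K:=A+BK$ is Schur.
For a polytope $\mathcal{Z}$ and a level $p\in(0,1)$, the controller has to ensure
\begin{align}
\label{eq:chance}
\prob{(x(k),u(k))\in\mathcal{Z}}\geq p,\quad k\in\mathbb{I}_{\geq0}.
\end{align}
Performance is measured by $\ell(x,u)=x^\top Qx+q^\top x+u^\top Ru+r^\top u$ with $Q,R\succeq0$.

\subsection{SMPC formulation}
Starting from $z^\star_{1|-1}=x_0$, the controller solves
\begin{subequations}
\label{eq:MPC}
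\begin{align}
\min_{v_{\cdot|k},z_{\cdot|k},\lambda_k}~&\mathcal{J}_N(x(k),z_{\cdot|k},v_{\cdot|k},\lambda_k)\\
\label{eq:MPC_init}
\text{s.t. }&z_{0|k}=(1-\lambda_k)z^\star_{1|k-1}+\lambda_kx(k),\\
\label{eq:MPC_dyn}
&z_{i+1|k}=Az_{i|k}+Bv_{i|k},\\
\label{eq:MPC_con}
&(z_{i|k},v_{i|k})\in\overline{\mathcal{Z}}_{k+i},\quad i\in\mathbb{I}_{[0,N-1]},\\
&z_{N|k}\in\mathcal{X}_{\mathrm{f}},\quad\lambda_k\in[0,1],
\end{align}
\end{subequations}
at each time $k$ and, with a star marking the minimizer, applies
\begin{align}
\label{eq:u}
u(k)=v^\star_{0|k}+Ke(k),\quad e(k):=x(k)-z^\star_{0|k}.
\end{align}
The terminal set $\mathcal{X}_{\mathrm{f}}$, the tightened sets $\overline{\mathcal{Z}}_k$, and the cost $\mathcal{J}_N$ are specified in Section~\ref{sec:theory}.
As is implicit in~\cite{kz}, whenever~\eqref{eq:MPC} is feasible, a minimizer is taken to exist and to be a measurable function of the data available at time $k$.
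In particular, $e(k)$ is independent of $w(k)$.

\subsection{Unimodality and peakedness}
\begin{definition}
\label{def:ccu}
\cite[Def.~3.1]{dj}
A distribution on $\mathbb{R}^n$ is central convex unimodal if it is a weak limit of finite mixtures of uniform distributions on compact convex symmetric sets with non-empty interior.\footnote{%
This spells out the closed convex hull in~\cite[Def.~2]{kz}. The bodies there are understood to be convex, as in~\cite[Def.~2]{hz}.}
\end{definition}
\begin{assumption}
\label{ass:ccu}
$\Qw$ satisfies Definition~\ref{def:ccu}.
\end{assumption}
\begin{definition}
\label{def:peaked}
(cf.~\cite{sherman,kanter})
For $\sigma$-finite measures $\mu,\nu$ on $\mathbb{R}^d$, we write $\mu\pk\nu$ ($\mu$ is more peaked than $\nu$) if $\mu(\mathcal{S})\geq\nu(\mathcal{S})$ for every convex symmetric set $\mathcal{S}\subseteq\mathbb{R}^d$.
\end{definition}
The first lemma shows that this order is preserved when one scalar coordinate is appended.
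\begin{lemma}
\label{lemma:scalar}
If $\mu\pk\nu$ on $\mathbb{R}^d$, then $\mu\otimes\vol_1\pk\nu\otimes\vol_1$ on $\mathbb{R}^{d+1}$.
\end{lemma}
\begin{proof}
Let $\mathcal{D}\subseteq\mathbb{R}^d\times\mathbb{R}$ be convex and symmetric, and let $L(x)\in[0,\infty]$ be the length of the interval $\{t\,|\,(x,t)\in\mathcal{D}\}$.
For $s>0$, we have $L(x)>s$ if and only if there are $a,b$ with
\begin{align}
\label{eq:chord}
(x,a)\in\mathcal{D},\quad(x,b)\in\mathcal{D},\quad b-a>s.
\end{align}
The set of triples $(x,a,b)$ satisfying~\eqref{eq:chord} is convex and invariant under $(x,a,b)\mapsto(-x,-b,-a)$.
Hence, its projection $\{L>s\}$ is convex and symmetric, and $\mu(\{L>s\})\geq\nu(\{L>s\})$.
By Tonelli's theorem, which also ensures that $L$ is measurable,
\begin{align*}
(\mu\otimes\vol_1)(\mathcal{D})=\int L\,\mathrm{d}\mu=\int_0^\infty\mu(\{L>s\})\,\mathrm{d}s.
\end{align*}
The same identity holds for $\nu$, which gives the claim.
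\end{proof}
The conclusion has the same form as the hypothesis, so the lemma can be iterated.
This lets us add a disturbance.
\begin{lemma}
\label{lemma:noise}
Let Assumption~\ref{ass:ccu} hold.
If $\mu\pk\nu$ are finite measures on $\mathbb{R}^n$, then $\mu*\Qw\pk\nu*\Qw$.
\end{lemma}
\begin{proof}
Let $\mathcal{S}\subseteq\mathbb{R}^n$ be convex and symmetric.\\
\textbf{Part I:}
Let $\mathcal{Q}$ be uniform on a set $\mathcal{C}$ as in Definition~\ref{def:ccu}.
The set $\mathcal{D}=\{(x,w)\,|\,w\in\mathcal{C},~x+w\in\mathcal{S}\}$ is convex and symmetric, so $n$ applications of Lemma~\ref{lemma:scalar} give
\begin{align*}
(\mu*\mathcal{Q})(\mathcal{S})&=\frac{(\mu\otimes\vol_n)(\mathcal{D})}{\vol_n(\mathcal{C})}\\
&\geq\frac{(\nu\otimes\vol_n)(\mathcal{D})}{\vol_n(\mathcal{C})}=(\nu*\mathcal{Q})(\mathcal{S}).
\end{align*}
By linearity, this extends to finite mixtures of such $\mathcal{Q}$.\\
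\textbf{Part II:}
Let such mixtures $\mathcal{Q}_j$ converge weakly to $\Qw$.
Their convolutions with $\mu$ and $\nu$ then converge weakly as well.
Let $\mathcal{T}\subseteq\mathcal{S}$ be compact, convex, and symmetric.
Its closed $\epsilon$-neighborhood $\mathcal{T}_\epsilon$ is convex and symmetric and contains $\mathcal{T}$ in its interior.
The portmanteau theorem\footnote{%
If finite measures $\rho_j$ converge weakly to $\rho$, then $\limsup_j\rho_j(\mathcal{F})\leq\rho(\mathcal{F})$ for closed $\mathcal{F}$ and $\liminf_j\rho_j(\mathcal{G})\geq\rho(\mathcal{G})$ for open $\mathcal{G}$.}
and Part~I yield
\begin{align*}
(\mu*\Qw)(\mathcal{T}_\epsilon)&\geq\limsup_{j}\,(\mu*\mathcal{Q}_j)(\mathcal{T}_\epsilon)\\
&\geq\liminf_{j}\,(\nu*\mathcal{Q}_j)(\mathcal{T}_\epsilon)\geq(\nu*\Qw)(\mathcal{T}).
\end{align*}
Letting $\epsilon\downarrow0$ and using $\mathcal{T}\subseteq\mathcal{S}$ gives $(\mu*\Qw)(\mathcal{S})\geq(\nu*\Qw)(\mathcal{T})$.
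Every compact $\mathcal{K}\subseteq\mathcal{S}$ lies in such a $\mathcal{T}$, namely the convex hull of $\mathcal{K}\cup(-\mathcal{K})$.
By inner regularity, the supremum of $(\nu*\Qw)(\mathcal{T})$ over $\mathcal{T}$ is thus $(\nu*\Qw)(\mathcal{S})$.
\end{proof}

\section{Closed-loop analysis}
\label{sec:theory}
We first check that the closed loop is well defined (Sec.~\ref{sec:rec}).
The main result on the error follows (Sec.~\ref{sec:error}) and yields the chance constraints (Sec.~\ref{sec:constraints}).
The performance bound is recorded last (Sec.~\ref{sec:performance}).

\subsection{Recursive feasibility}
\label{sec:rec}
\begin{assumption}
\label{ass:terminal}
For some gain $K_{\mathrm{f}}$, every $z\in\mathcal{X}_{\mathrm{f}}$ satisfies $(A+BK_{\mathrm{f}})z\in\mathcal{X}_{\mathrm{f}}$ and $(z,K_{\mathrm{f}}z)\in\overline{\mathcal{Z}}_k$ for all $k\in\mathbb{I}_{\geq0}$.
\end{assumption}
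\begin{proposition}
\label{prop:rec}
\cite[Prop.~2]{kz}
Under Assumption~\ref{ass:terminal}, feasibility of~\eqref{eq:MPC} at $k=0$ implies feasibility at all times along the closed loop~\eqref{eq:system}, \eqref{eq:u}.
\end{proposition}
\begin{proof}
At time $k+1$, take $\lambda_{k+1}=0$ and the inputs $(v^\star_{1|k},\dots,v^\star_{N-1|k},K_{\mathrm{f}}z^\star_{N|k})$.
The nominal states are then $(z^\star_{1|k},\dots,z^\star_{N|k},(A+BK_{\mathrm{f}})z^\star_{N|k})$.
The constraints~\eqref{eq:MPC_con} with $i\leq N-2$ were already imposed at time $k$.
The last one and the terminal constraint follow from Assumption~\ref{ass:terminal}.
\end{proof}

\subsection{Predicted and closed-loop error}
\label{sec:error}
By~\eqref{eq:system}, \eqref{eq:MPC_dyn}, and~\eqref{eq:u}, we have $x(k+1)-z^\star_{1|k}=A_Ke(k)+w(k)$.
With~\eqref{eq:MPC_init}, the closed-loop error therefore obeys
\begin{align}
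\label{eq:error}
e(k+1)=(1-\lambda^\star_{k+1})(A_Ke(k)+w(k)),\quad e(0)=0.
\end{align}
The error predicted at time $0$ is defined by the same recursion without the interpolation factor:
\begin{align}
\label{eq:error_pred}
e_{k+1|0}=A_Ke_{k|0}+w(k),\quad e_{0|0}=0.
\end{align}
\begin{proposition}
\label{prop:error}
\cite[Prop.~3]{kz}
Let Assumption~\ref{ass:ccu} hold, and let the closed loop~\eqref{eq:system}, \eqref{eq:MPC}, \eqref{eq:u} be defined at all times.
Then every convex symmetric set $\mathcal{R}\subseteq\mathbb{R}^n$ satisfies
\begin{align}
\label{eq:main}
\prob{e(k)\in\mathcal{R}}\geq\prob{e_{k|0}\in\mathcal{R}},\quad k\in\mathbb{I}_{\geq0}.
\end{align}
\end{proposition}
\begin{proof}
Both errors vanish at $k=0$.
Suppose that~\eqref{eq:main} holds at time $k$ for all convex symmetric sets, and let $\mu$, $\nu$ be the distributions of $A_Ke(k)$, $A_Ke_{k|0}$.
Preimages of convex symmetric sets under $A_K$ are convex and symmetric, so $\mu\pk\nu$.
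If a convex symmetric set $\mathcal{R}$ contains $y$, then it contains $(1-\lambda)y$ for every $\lambda\in[0,1]$.
Since $w(k)$ is independent of $e(k)$ and of $e_{k|0}$, we obtain
\begin{align}
\label{eq:chain}
\prob{e(k+1)\in\mathcal{R}}
&\stackrel{\eqref{eq:error}}{\geq}\prob{A_Ke(k)+w(k)\in\mathcal{R}}\nonumber\\
&=(\mu*\Qw)(\mathcal{R})\nonumber\\
&\geq(\nu*\Qw)(\mathcal{R})\nonumber\\
&\stackrel{\eqref{eq:error_pred}}{=}\prob{e_{k+1|0}\in\mathcal{R}},
\end{align}
where the second inequality is Lemma~\ref{lemma:noise}.
\end{proof}

\subsection{Tightened constraints and chance constraint satisfaction}
\label{sec:constraints}
The tightening is based on \textit{probabilistic reachable sets} $\mathcal{R}_k$ of the linear recursion~\eqref{eq:error_pred}.
\begin{assumption}
\label{ass:PRS}
For each $k\in\mathbb{I}_{\geq0}$, we have $\overline{\mathcal{Z}}_k=\mathcal{Z}\ominus(\mathcal{R}_k\times K\mathcal{R}_k)$, where $\mathcal{R}_k$ is a convex symmetric set with $\prob{e_{k|0}\in\mathcal{R}_k}\geq p$.
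\end{assumption}
\begin{proposition}
\label{prop:chance}
\cite[Prop.~4]{kz}
If Assumptions~\ref{ass:ccu}--\ref{ass:PRS} hold and~\eqref{eq:MPC} is feasible at $k=0$, then~\eqref{eq:chance} holds for the closed loop~\eqref{eq:system}, \eqref{eq:u}.
\end{proposition}
\begin{proof}
The closed loop is defined at all times by Proposition~\ref{prop:rec}.
We have $(x(k),u(k))=(z^\star_{0|k},v^\star_{0|k})+(e(k),Ke(k))$, and the first summand lies in $\overline{\mathcal{Z}}_k$.
Hence, $e(k)\in\mathcal{R}_k$ implies $(x(k),u(k))\in\mathcal{Z}$.
By~\eqref{eq:main} and Assumption~\ref{ass:PRS}, the former event has probability at least $p$.
\end{proof}

\subsection{Performance analysis}
\label{sec:performance}
For $c=(c_0,\dots,c_{N-1})$, define the expected cost
\begin{align*}
F_N(x,c):=\expect{\sum_{i=0}^{N-1}\ell(\xi_i,K\xi_i+c_i)+V_{\mathrm{f}}(\xi_N)},
\end{align*}
where $\xi_0=x$ and $\xi_{i+1}=A_K\xi_i+Bc_i+w_i$ with independent $w_i\sim\Qw$.
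The cost used in~\cite{kz} is $\mathcal{J}_N=F_N(x(k),c)$ with $c_i=v_{i|k}-Kz_{i|k}$.
We denote its optimal value by $\mathcal{J}_N^\star(k)$, and the expectation given the data at time $k$ by $\mathbb{E}_k$.
\begin{assumption}
\label{ass:cost}
In Assumption~\ref{ass:terminal}, $K_{\mathrm{f}}=K$.
Moreover, $V_{\mathrm{f}}(x)=x^\top P_{\mathrm{f}}x+p_{\mathrm{f}}^\top x$, with $P_{\mathrm{f}}$ symmetric, solves $V_{\mathrm{f}}(x)=\ell(x,Kx)+V_{\mathrm{f}}(A_Kx)$ on $\mathbb{R}^n$.
\end{assumption}
\begin{proposition}
\label{prop:performance}
\cite[Prop.~5]{kz}
If Assumptions~\ref{ass:terminal} and~\ref{ass:cost} hold and~\eqref{eq:MPC} is feasible at $k=0$, then for all $k\in\mathbb{I}_{\geq0}$,
\begin{align}
\label{eq:decrease}
\mathbb{E}_k[\mathcal{J}_N^\star(k+1)]\leq\mathcal{J}_N^\star(k)-\ell(x(k),u(k))+\tr{P_{\mathrm{f}}\Sigma_{\mathrm{w}}}.
\end{align}
If, in addition, $\ell$ is bounded below, then
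\begin{align}
\label{eq:average}
\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\expect{\ell(x(k),u(k))}\leq\tr{P_{\mathrm{f}}\Sigma_{\mathrm{w}}}.
\end{align}
\end{proposition}
This bound does not involve unimodality. Its proof is given in the Appendix.

\section{Discussion and comparison}
\label{sec:discussion}
We relate the argument to the SMPC proofs and to the literature on peakedness, and then note a by-product.

\subsubsection{Comparison to the proofs in the SMPC literature}
In~\cite{hz,kz}, the target time $k$ is fixed, and the predictions of $e(k)$ made at times $k,k-1,\dots,0$ are compared in turn.
Each prediction is split into a known part and a weighted sum of the outstanding disturbances.
That sum must be shown to be unimodal, which takes the two closure theorems.
Anderson's inequality then shows that shrinking the known part cannot lower the probability.
As the shrinking factor is random, this last step is applied conditionally on the past.

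In~\eqref{eq:chain}, there are no intermediate predictions and no sums of disturbances, and no distribution has to be shown to be unimodal.
The factor $1-\lambda^\star_{k+1}$ is removed for each realization separately, so its dependence on the disturbances plays no role.
The two lemmas replace all of the imported theory.
Indeed, they contain the required form of Anderson's inequality.
For $0\leq c\leq\tilde c$, the point mass at $cx$ is more peaked than the one at $\tilde cx$, so under Assumption~\ref{ass:ccu}, Lemma~\ref{lemma:noise} gives
\begin{align*}
\prob{w+cx\in\mathcal{R}}\geq\prob{w+\tilde cx\in\mathcal{R}}
\end{align*}
for $w\sim\Qw$ and convex symmetric $\mathcal{R}$.

\subsubsection{Comparison to results on peakedness}
As statements, Lemmas~\ref{lemma:scalar}--\ref{lemma:noise} are versions of Kanter's results~\cite[Cor.~3.2--3.3]{kanter}, and we do not claim them as new.
The closest proof we know is that of~\cite[Thm.~3.6]{pp}, which also integrates over superlevel sets.
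There, all appended coordinates are integrated out together, and the Pr\'ekopa--Leindler inequality is needed to show that the resulting function has convex superlevel sets.
We return to sets after \textit{each} coordinate, so that~\eqref{eq:chord} suffices and the convexity of those superlevel sets is never needed.

The ingredients are classical.
The observation behind~\eqref{eq:chord} is the reason why Steiner symmetrization preserves convexity, and induction over coordinates also appears in the usual proof of the Pr\'ekopa--Leindler inequality~\cite{gardner}.
Propagating an order on distributions through linear dynamics is familiar from remote estimation, where majorization is used~\cite{lipsa}.
We are not aware of an earlier account of this elementary route to Lemma~\ref{lemma:noise}, although an argument this short may be folklore.

\subsubsection{Constraints over a time interval}
Under the hypotheses of Proposition~\ref{prop:error}, the same induction shows that any convex symmetric sets $\mathcal{S}_0,\dots,\mathcal{S}_k$ satisfy
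\begin{align}
\label{eq:joint}
&\prob{e(j)\in\mathcal{S}_j~\forall j\in\mathbb{I}_{[0,k]}}\nonumber\\
&\quad\geq\prob{e_{j|0}\in\mathcal{S}_j~\forall j\in\mathbb{I}_{[0,k]}}.
\end{align}
To see this, let $E$ and $E'$ be the two events in~\eqref{eq:joint}, and set $\mu(\mathcal{S})=\prob{E,\,A_Ke(k)\in\mathcal{S}}$ and $\nu(\mathcal{S})=\prob{E',\,A_Ke_{k|0}\in\mathcal{S}}$.
The induction hypothesis, with $\mathcal{S}_k$ replaced by $\{y\in\mathcal{S}_k\,|\,A_Ky\in\mathcal{S}\}$, gives $\mu\pk\nu$.
The chain~\eqref{eq:chain} with $\mathcal{R}=\mathcal{S}_{k+1}$, and with the events intersected with $E$ and $E'$ respectively, then gives~\eqref{eq:joint} at time $k+1$.

\section{Conclusion}
\label{sec:conclusion}
We have given an elementary proof of the closed-loop guarantees of~\cite{kz} under the original assumptions, in particular central convex unimodal disturbances and convex symmetric reachable sets.
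The main result follows because the peakedness order survives the three operations in the error dynamics: a linear map, the addition of a disturbance, and a contraction towards the origin.
Only the second needs an argument, and it reduces to the fact that the chord length of a convex symmetric set has convex symmetric superlevel sets.

\appendix
\subsection{Proof - Proposition~\ref{prop:performance}}
The argument is the usual comparison with the shifted solution, as in~\cite{hwz} and~\cite[App.~A]{kz}.
\begin{proof}
\textbf{Part I:}
Let $c^\star$ correspond to the minimizer at time $k$, so that $u(k)=Kx(k)+c_0^\star$.
Since $K_{\mathrm{f}}=K$, the feasible candidate from Proposition~\ref{prop:rec} corresponds to $c^+=(c_1^\star,\dots,c_{N-1}^\star,0)$.
Therefore,
\begin{align*}
&\ell(x(k),u(k))+\mathbb{E}_k[\mathcal{J}_N^\star(k+1)]\\
&\quad\leq\ell(x(k),u(k))+\mathbb{E}_k[F_N(x(k+1),c^+)]\\
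&\quad=F_{N+1}(x(k),(c^\star,0))=F_N(x(k),c^\star)+\tr{P_{\mathrm{f}}\Sigma_{\mathrm{w}}}.
\end{align*}
The last step uses $\ell(\xi,K\xi)+\expect{V_{\mathrm{f}}(A_K\xi+w)}=V_{\mathrm{f}}(\xi)+\tr{P_{\mathrm{f}}\Sigma_{\mathrm{w}}}$ for fixed $\xi$, which follows from Assumption~\ref{ass:cost} and $\expect{w}=0$.
This proves~\eqref{eq:decrease}.\\
\textbf{Part II:}
Let $\ell$ be bounded below, and write $\ell(x,Kx)=x^\top Mx+b^\top x$ with $M\succeq0$.
As $A_K$ is Schur, Assumption~\ref{ass:cost} gives
\begin{align*}
P_{\mathrm{f}}=\sum_{j\geq0}(A_K^j)^\top MA_K^j\succeq0,\qquad p_{\mathrm{f}}^\top=\sum_{j\geq0}b^\top A_K^j.
\end{align*}
A convex quadratic function is bounded below exactly when its linear part vanishes on the kernel of its Hessian.
If $P_{\mathrm{f}}x=0$, then $MA_K^jx=0$ for all $j$, hence $b^\top A_K^jx=0$ for all $j$, and so $p_{\mathrm{f}}^\top x=0$.
Thus $V_{\mathrm{f}}$ is bounded below, and $\mathcal{J}_N^\star(k)$ has a deterministic lower bound that does not depend on $k$.
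Taking expectations in~\eqref{eq:decrease}, summing over $k\in\mathbb{I}_{[0,T-1]}$, dividing by $T$, and letting $T\to\infty$ yields~\eqref{eq:average}.
\end{proof}
\end{document}
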